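# Asynchronous Gossip for Smooth Convex Optimization: An Unbiased Stationary Linear Method Can Converge under Every Connected Schedule If and Only If Some Agent Is Distinguished

Claude

*Autonomous unpublished manuscript*

**Summary.** We study $m\ge 3$ agents that meet in pairs and use constant stepsizes to minimize a sum of smooth convex functions. We ask whether they can reach the exact solution with no knowledge of the order or frequency of their meetings. For stationary linear methods that are unbiased on linear functions, this is possible if and only if some agent runs a program that no other agent runs. Without such an agent, the state of every such method grows exponentially on a scalar quadratic problem under some eventually periodic connected schedule. With one such agent, we give a method whose stepsizes depend only on local Lipschitz constants. For exact gradients and a strongly convex sum, it converges under every connected schedule. For stochastic gradients and random or uniformly connected gossip, its limiting error vanishes with the stepsizes, however mismatched they are.

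## 1 Introduction

Ram, Nedić and Veeravalli [1] analyzed an optimization method, built on the gossip scheme of [2], in which each agent chooses its own constant stepsize. The method needs no coordinator, common clock or global information. In return it is biased: the bounds in [1] contain a term caused by unequal stepsizes and update rates, and this term remains when the stepsizes are scaled down. Dynamic topologies were left open.

Later methods remove the bias, but use knowledge of the network. Gradient tracking is exact with uncoordinated stepsizes [3, 5] and on time-varying graphs [4, 5, 6], when the stepsizes are below a threshold that depends on how fast the network mixes. The optimal methods of [7] are also tuned to the network. The method of [8] has network-independent stepsizes on a static graph, but a time-varying graph can destabilize it [9]. The delay-agnostic methods of [10] keep the bias. Exact methods that need no tuning to a time-varying network are known when every local function has curvature of its own: strictly convex scalar functions are treated in [11], and functions with a known quadratic part in [12].

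We determine when a method with constant coefficients can be both unbiased and indifferent to the schedule. The class we consider, stationary linear methods, allows any finite memory and any finite number of gradient evaluations per meeting. The answer is a symmetry condition (Theorem 1). If every agent has a twin running the same program, then every unbiased method is unstable under some eventually periodic connected schedule, however small its stepsize. If one agent is distinguished, a method with two vectors per agent, and a third at that agent, tolerates every connected schedule. It needs no lower bound on local curvature and no bound on the time between meetings.

Several ingredients have precedents. A conserved sum combined with a Bregman-type potential appears in [11]. The distinguished agent minimizes a sum of quadratic models, as the server does in [13, 14], but here it need not meet the agents whose models it uses. Impossibility proofs based on symmetry go back to [15]. The covering argument used there does not apply when the groups of identical agents have coprime sizes, and Lemma 5 takes its place.

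## 2 Problem, algorithm and assumptions

All norms are Euclidean. The all-ones vector is $\mathbf 1$, the $j$-th unit vector is $\mathbf 1_j$, and $P_X$ is the projection on a set $X$. The agents in $V=\{1,\dots,m\}$, $m\ge3$, want to solve

$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\quad\text{subject to } x\in X\subseteq\mathbb R^n, \tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$. The optimal value is $f^*$. At time $k\ge1$, two distinct agents $I_k$ and $J_k$ meet, and the others are idle. The sequence of meetings is the *schedule*. It is *connected* if the pairs that meet infinitely often form a connected graph on $V$.

**The algorithm.** Agent $i$ chooses a stepsize $\alpha_i>0$ and a filter constant $\beta_i>0$. Let $w_i=1/\alpha_i$ and $W=\sum_i w_i$. Agent $i$ stores an estimate $x_i$ and a vector $g_i$. Agent 1, the *anchor*, also stores a vector $s$, from which it computes $y=P_X[s/W]$. All stored vectors start at zero. At time $k$, the two agents form

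$$v_k=\begin{cases} y_{k-1} & \text{if } 1\in\{I_k,J_k\},\\[2pt] \dfrac{w_{I_k}x_{I_k,k-1}+w_{J_k}x_{J_k,k-1}}{w_{I_k}+w_{J_k}} & \text{otherwise.}\end{cases} \tag{2}$$

Then, for $i\in\{I_k,J_k\}$,

$$\begin{aligned} g_{i,k}&=g_{i,k-1}+\beta_i\big(\nabla f_i(v_k)+\epsilon_{i,k}-g_{i,k-1}\big),\\ x_{i,k}&=v_k+\alpha_i\,(g_{i,k}-g_{i,k-1}),\\ s_k&=s_{k-1}+\sum_{\ell\in\{I_k,J_k\}}w_\ell\,(v_k-x_{\ell,k-1}), \end{aligned}\tag{3}$$

where $\epsilon_{i,k}$ is a stochastic error. The last sum is zero when the anchor is absent, so the update is local. The plus sign in the second line is intended: descent is produced by the anchor. The only global quantity is $W$, and Section 4 shows how the anchor can learn it.

**Assumption 1** *The set $X$ is nonempty, closed and convex. Each $\nabla f_i$ is Lipschitz on $\mathbb R^n$ with constant $L_i$, and $10\alpha_iL_i\le\beta_i\le1$.*

Let $\mathcal F_k$ denote the history up to time $k$.

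**Assumption 2** *Given $\mathcal F_{k-1},I_k,J_k$, each error $\epsilon_{i,k}$ has mean zero and second moment at most $\nu^2$.*

We write

$$\bar\alpha=\max_i\alpha_i,\qquad \underline\beta=\min_i\beta_i,\qquad \theta=\bar\alpha W\ge m,\qquad \delta=2\nu^2\max_i\alpha_i\beta_i .$$

For $a\in\mathbb R^m$, let $Q_{ij}(a)=w_ia_i^2+w_ja_j^2$ if $1\in\{i,j\}$, and $Q_{ij}(a)=(a_i-a_j)^2/(\alpha_i+\alpha_j)$ otherwise. We consider three network models. Each divides time into *epochs* $(k_{t-1},k_t]$, with $k_0=0$, and defines a constant $\Gamma$.

**Assumption 3** *One of the following holds.*

*(a) Random gossip. There is $\tau$ such that, almost surely, $\sum_iw_ia_i^2\le\tau\,\mathsf E[Q_{I_kJ_k}(a)\mid\mathcal F_{k-1}]$ for all $a$ and $k$. We set $k_t=t$, $N=1$ and $\Gamma=3\tau$.*

*(b) Uniform connectivity. The schedule is deterministic, $k_t=tN$, and the meetings of each epoch form a connected graph on $V$. We set $\Gamma=73\theta N$.*

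*(c) Total asynchrony. The schedule is any connected one, each $f_i$ is convex, $\nu=0$, and $\beta_i=1$ for all $i$. An epoch ends as soon as its meetings form a connected graph on $V$. We set $\Gamma=(10\theta)^{2m}$ and read $N\delta$ as $0$.*

Case (a) includes the Poisson model of [1] on any connected graph, since the expected form is then positive definite. It also allows meeting probabilities that change with time and history. In case (c) the epochs may be arbitrarily long. The agents never use $\tau$, $N$ or $\Gamma$.

**The class of methods.** Let $X=\mathbb R^n$. In a *stationary linear method*, each agent has finitely many vector registers. They start at zero, and one of them is the agent's estimate. When the ordered pair $(i,j)$ meets, it runs a fixed finite program. Each instruction overwrites a register of $i$ or $j$, either with a fixed linear combination of the two agents' registers, or with the gradient of $f_i$ or $f_j$ at such a combination. The method of [1], pairwise gradient tracking and method (2)–(3) all have this form.

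Partition $V$ into *types*. A method *respects* the partition if the program of $(i,j)$ depends only on the types of $i$ and $j$. Its coefficients may depend on $m$ and on the sizes of the types. An agent that is alone in its type is *distinguished*.

Bias is tested on one well-connected network. The *reference graph* joins all agents of different types, or all agents if there is only one type. In *reference gossip*, meetings are independent, $I_k$ is uniform on $V$, and $J_k$ is a uniform neighbor of $I_k$. A method is *unbiased* if, under reference gossip with $n=1$ and $f_i(x)=b_ix$, it has two properties.

- **(U1)** If $\sum_ib_i=0$, then the registers converge in mean ($L^1$), and the differences among the estimates and the current gradient evaluation points tend to zero in mean. This remains true if arbitrary fixed errors are added to the gradients in finitely many initial meetings.
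- **(U2)** If $b=\mathbf 1$ and there are no errors, then the expected estimate of some agent is unbounded.

Thus, an unbiased method comes to rest in agreement when the slopes cancel, and keeps moving when they are all equal to one. Gradient tracking is unbiased, while the method of [1] violates (U1). Our main result is the following.

**Theorem 1.** *Let $m\ge3$, $L>0$ and $X=\mathbb R^n$, and fix a partition of $V$ into types. The following are equivalent.*

*(i) Some agent is distinguished.*

*(ii) Some unbiased stationary linear method respects the partition and has this property: for all convex $f_i$ with $L$-Lipschitz gradients and a strongly convex sum, with exact gradients and under every connected schedule, its registers converge and its estimates tend to the minimizer.*

*(iii) Some unbiased stationary linear method respects the partition and keeps its registers bounded for the scalar quadratic problems in (ii), under every eventually periodic connected schedule.*

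Sections 3 and 4 analyze method (2)–(3). Section 5 proves necessity and completes the proof.

## 3 Preliminaries

We describe the method in other variables and construct a potential that works for all schedules. Let $u_i=x_i-\alpha_ig_i$. When agent $i$ meets at time $k$, the vector $u_i$ changes by $d_{i,k}=v_k-x_{i,k-1}$. Hence

$$s=\sum_{i=1}^m w_iu_i\quad\text{at all times}, \tag{4}$$

and $y$ minimizes $\sum_iw_i\|u_i-c\|^2$ over $c\in X$. Relation (4) is all that Sections 3 and 4 require of the initial state.

Define

$$\tilde f_i(u)=\max_{p}\Big\{f_i(p)-\frac{w_i}2\|p-u\|^2\Big\}.$$

Since $L_i\le w_i/10$, the maximand is strongly concave with constant $\frac9{10}w_i$, and its gradient is $\frac{11}{10}w_i$-Lipschitz. Let $p_i$ be the maximizer for $u=u_i$. It solves $p_i=u_i+\alpha_i\nabla f_i(p_i)$, so it is a $\frac{10}9$-Lipschitz function of $u_i$. Also, $\nabla\tilde f_i(u_i)=w_i(p_i-u_i)=\nabla f_i(p_i)$, so $\nabla \tilde f_i$ is $\frac19w_i$-Lipschitz. Put

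$$r_i=x_i-p_i=\alpha_i\big(g_i-\nabla f_i(p_i)\big),$$

and, for $c\in\mathbb R^n$,

$$\phi_i(c)=\tilde f_i(u_i)+\frac{w_i}2\|u_i-c\|^2+\frac{w_i}{\beta_i}\|r_i\|^2,\qquad R_i(c)=w_i\big(\|p_i-c\|^2+\|r_i\|^2\big).$$

Comparing the values of the maximand at $p_i$ and at $c$ gives

$$\tfrac9{20}R_i(c)\le\phi_i(c)-f_i(c)\le R_i(c)/\beta_i. \tag{5}$$

The potential is $\Phi=\sum_i\phi_i(y)$, and the disagreement is $R=\sum_iR_i(y)$. Their values at time $k$ are $\Phi_k$ and $R_k$, and similarly for $\phi_{i,k}$ and $R_{i,k}$.

For $S\subseteq V$, let $G_S=\sum_{i\in S}\big(\nabla f_i(y)+w_i(u_i-y)\big)$. Its $i$-th term equals $w_i(p_i-y)+\nabla f_i(y)-\nabla f_i(p_i)$, which has norm at most $\frac{11}{10}w_i\|p_i-y\|$. By the Cauchy–Schwarz inequality,

$$\|G_S\|^2\le\tfrac54\,W\sum_{i\in S}R_i(y). \tag{6}$$

By (4), $G_V=\nabla f(y)+(s-Wy)$. The vector $s-Wy$ lies in the normal cone $\mathcal N_X(y)$.

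**Lemma 1.** *Let Assumptions 1 and 2 hold, and let*

$$D_k=\sum_{i\in\{I_k,J_k\}}w_i\big(\|d_{i,k}\|^2+\|r_{i,k-1}\|^2\big).$$

*Let $c=y_{k-1}$, or let $c$ be any fixed point if the anchor is absent from meeting $k$. Then*

$$\sum_{i\in\{I_k,J_k\}}\mathsf E\big[\phi_{i,k}(c)-\phi_{i,k-1}(c)\mid\mathcal F_{k-1},I_k,J_k\big]\le-\tfrac1{12}D_k+\delta .$$

*In particular, $\mathsf E[\Phi_k\mid\mathcal F_{k-1},I_k,J_k]\le\Phi_{k-1}-\frac1{12}D_k+\delta$.*

*Proof.* Fix one of the two agents, drop the indices, and mark new values by $+$. The vectors $u^+=u+d$ and $p^+$ do not depend on the current error. By the smoothness of $\tilde f$ and the identity $p=v-d-r$, the first two terms of $\phi(c)$ change by at most

$$w(p-c)^Td+\tfrac59w\|d\|^2=w(v-c)^Td-w\,r^Td-\tfrac49w\|d\|^2 .$$

The terms $w(v-c)^Td$ of the two agents add up to zero. Indeed, $v=c$ if the anchor is present, and the two vectors $wd$ cancel if it is absent.

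For the third term of $\phi(c)$, we have

$$r^+=(1-\beta)r+\alpha\beta\big(\nabla f(v)-\nabla f(p)\big)+\alpha\big(\nabla f(p)-\nabla f(p^+)\big)+\alpha\beta\epsilon .$$

Since $\alpha L\le\beta/10\le1/10$, the first three terms together have norm at most $(1-\frac9{10}\beta)\|r\|+\frac{19}{90}\beta\|d\|$. By the convexity of the square and Assumption 2, the conditional mean of $\|r^+\|^2$ is at most

$$\big(1-\tfrac9{10}\beta\big)\|r\|^2+\tfrac1{20}\beta\|d\|^2+\alpha^2\beta^2\nu^2 .$$

Apart from the term that cancels, the agent therefore contributes at most

$$w\Big(-r^Td-\big(\tfrac49-\tfrac1{20}\big)\|d\|^2-\tfrac9{10}\|r\|^2\Big)+\alpha\beta\nu^2 .$$

The first claim follows from $|r^Td|\le0.31\|d\|^2+0.81\|r\|^2$. The second follows because $y_k$ minimizes $\sum_i\phi_{i,k}(c)$ over $c\in X$. □

The next lemma shows that an epoch dissipates a fixed fraction of the disagreement.

**Lemma 2.** *Let Assumptions 1–3 hold. Then, for every $t\ge1$,*

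$$\mathsf E[R_{k_{t-1}}]\le\Gamma\sum_{k=k_{t-1}+1}^{k_t}\mathsf E[D_k].$$

*Proof.* Shift time so that the epoch starts at $0$, and let $D$ be the sum of $D_k$ over the epoch. For each agent $i$ in meeting $k$,

$$\|p_{i,k-1}-v_k\|\le\|d_{i,k}\|+\|r_{i,k-1}\|. \tag{7}$$

*Case (a).* By (7), $2D_1\ge\sum_{i\in\{I_1,J_1\}}w_i\|p_{i,0}-v_1\|^2$. The right side is at least the sum, over the $n$ coordinates, of $Q_{I_1J_1}$ applied to $(p_{i,0}-y_0)_{i\in V}$. Hence $\sum_iw_i\|p_{i,0}-y_0\|^2\le2\tau\,\mathsf E[D_1\mid\mathcal F_0]$. Taking $a=\mathbf 1_i$ in the assumption shows that agent $i$ meets with probability at least $1/\tau$. Hence $\sum_iw_i\|r_{i,0}\|^2\le\tau\,\mathsf E[D_1\mid\mathcal F_0]$.

*Case (b).* An agent's variables do not change before its first meeting, so $\sum_iw_i\|r_{i,0}\|^2\le D$. Let $A$ be the sum of the right sides of (7) over the epoch. It consists of $4N$ norms, so $A^2\le4N\bar\alpha D$. During the epoch, the points $p_i$ travel a total distance of at most $\frac{10}9A$, and $y$ travels at most $A$.

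Join agent $i$ to the anchor by a simple path of meetings; for $i=1$, take any one meeting of the anchor. Apply (7) at these meetings, noting that $v_k=y_{k-1}$ at the one that contains the anchor. The motion of each agent on the path is counted at most twice, so

$$\|p_{i,0}-y_0\|\le\big(1+\tfrac{20}9+1\big)A .$$

Thus $R_0\le(\frac{38}9)^2\,4\theta N D+D\le73\theta ND$.

*Case (c).* We follow the components of the graph of meetings as it grows. Each component $S$ receives a center $c_S$, with $c_S=y_0$ if $1\in S$. Let $H_S=\sum_{i\in S}R_{i,0}(c_S)$. We claim that, if $S\ne V$ is a component at time $k$, then

$$\|p_{i,k}-c_S\|^2\le16\,\theta\bar\alpha H_S\qquad\text{for all } i\in S. \tag{8}$$

If $1\notin S$, then Lemma 1 with $c=c_S$ and relation (5) give $\frac9{20}\sum_{i\in S}R_{i,k}(c_S)\le H_S$, which implies (8).

Let $1\in S$. Meetings outside $S$ change neither $s$ nor the variables in $S$, so we may delete them. Then, up to a constant, $\Phi=F(y)+\sum_{i\in S}(\phi_i(y)-f_i(y))$, where

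$$F(c)=\sum_{i\in S}f_i(c)+\sum_{i\notin S}\frac{w_i}2\|u_{i,0}-c\|^2 .$$

Because $S\neq V$, the function $F$ is strongly convex with constant $1/\bar\alpha$. With $G_S$ evaluated at time $0$, we have $\nabla F(y_0)=G_S-(s_0-Wy_0)$. Therefore

$$F(y_k)-F(y_0)\ge G_S^T(y_k-y_0)+\frac{\|y_k-y_0\|^2}{2\bar\alpha}\ge\frac{\|y_k-y_0\|^2}{4\bar\alpha}-\bar\alpha\|G_S\|^2 .$$

Using $\Phi_k\le\Phi_0$, (5) and (6), we obtain

$$\frac{\|y_k-y_0\|^2}{4\bar\alpha}+\frac9{20}\sum_{i\in S}R_{i,k}(y_k)\le\Big(1+\frac54\theta\Big)H_S\le2\theta H_S .$$

This gives (8), since $\|p_{i,k}-y_0\|^2\le2\bar\alpha R_{i,k}(y_k)+2\|y_k-y_0\|^2$.

We now choose the centers. Initially, $c_{\{i\}}=p_{i,0}$ for $i\ne1$. Considering each agent's first meeting, and using (7) for the anchor, we get $\sum_iH_{\{i\}}\le3D$. Suppose that meeting $k$ joins components $S$ and $S'$, where $1\notin S'$. By (7) and (8),

$$\|c_S-c_{S'}\|^2\le3\bar\alpha\,(16\theta H_S+16\theta H_{S'}+4D_k).$$

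With $c_{S\cup S'}=c_S$, it follows that

$$H_{S\cup S'}\le H_S+2H_{S'}+2W\|c_S-c_{S'}\|^2\le100\theta^2(H_S+H_{S'}+D_k).$$

After $m-1$ such mergers, $R_0=H_V\le(100\theta^2)^{m-1}\,4D\le\Gamma D$. □

In case (c), the absent agents contribute the quadratic part of $F$. This keeps the others from running away, however long they meet among themselves.

## 4 Error Bounds

Let $\Delta_k=\Phi_k-f^*$. By (5), this quantity controls both optimality and agreement:

$$f(y_k)-f^*+\frac15\sum_{i=1}^mw_i\|x_{i,k}-y_k\|^2\le f(y_k)-f^*+\frac9{20}R_k\le\Delta_k. \tag{9}$$

Lemmas 1 and 2 yield

$$\mathsf E[\Phi_{k_t}]\le\mathsf E[\Phi_{k_{t-1}}]-\frac{\mathsf E[R_{k_{t-1}}]}{12\Gamma}+N\delta. \tag{10}$$

We begin with a strongly convex sum.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $f$ be strongly convex over $X$ with constant $\sigma$. Put $\kappa=W/\sigma+1/\underline\beta$. Then, for $k_t\le k<k_{t+1}$,*

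$$\mathsf E[\Delta_k]\le\Big(1-\frac1{12\kappa\Gamma}\Big)^t\Delta_0+13\,\kappa\Gamma N\delta .$$

*Proof.* Since $s-Wy\in\mathcal N_X(y)$, we have $f(x)\ge f(y)+G_V^T(x-y)+\frac\sigma2\|x-y\|^2$ for all $x\in X$. Hence $f(y)-f^*\le\|G_V\|^2/(2\sigma)$. Relations (5) and (6) then give $\Delta_k\le\kappa R_k$. We insert this in (10) and iterate, which gives the bound at time $k_t$ with $12$ in place of $13$. By Lemma 1, the remaining meetings add at most $N\delta$. □

With exact gradients there is no limiting error, for any stepsizes allowed by Assumption 1. With stochastic errors, multiply all $\alpha_i$ and $\beta_i$ by a factor $\gamma\le1$. Then $\Gamma$ is unchanged, $\kappa$ is divided by $\gamma$, and $\delta$ is multiplied by $\gamma^2$. The limiting bound is therefore proportional to $\gamma$, whatever the ratios of the stepsizes and update rates.

Without strong convexity we have the following.

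**Proposition 2.** *Let Assumptions 1–3 hold, and let $f^*$ be finite. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathsf E\Big[\operatorname{dist}\big(-\nabla f(y_{k_t}),\,\mathcal N_X(y_{k_t})\big)^2\Big]\le15\,W\Gamma\Big(\frac{\Delta_0}T+N\delta\Big).$$

*Suppose also that $f$ is convex, $\nu=0$, and $\{x\in X: f(x)\le\Phi_0\}$ has finite diameter $C_X$. Then, for $t\ge1$ and $k\ge k_t$,*

$$\mathsf E[\Delta_k]\le\frac{12\,\Gamma B}{t},\qquad\text{where } B=3WC_X^2+5\Delta_0/\underline\beta^2 .$$

*Proof.* The distance is at most $\|G_V\|$. The first bound follows by summing (10) and using (6) and $\Delta_k\ge0$.

If $\nu=0$, then $\Phi_k$ is nonincreasing. By (9), $y_k$ stays in the level set and $R_k\le\frac{20}9\Delta_0$. Convexity and (5) give $\Delta_k\le C_X\|G_V\|+R_k/\underline\beta$, so $\Delta_k^2\le BR_k$ by (6). By (10) and Jensen's inequality, $a_t=\mathsf E[\Delta_{k_t}]$ satisfies $a_t\le a_{t-1}-a_{t-1}^2/(12\Gamma B)$. Hence $1/a_t\ge1/a_{t-1}+1/(12\Gamma B)$ as long as $a_t>0$. □

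In cases (a) and (b), the first bound requires no convexity.

The anchor can learn $W$ while the method runs, by the credit recovery idea of [16]. Let each agent choose an integer $w_i$, and give each agent $i\neq1$ an initial credit $w_i$. Two such agents average their credits when they meet. The anchor collects the whole credit of any agent it meets. In place of $W$, it uses $w_1$ plus the collected credit, rounded up.

To see that this works, sort the credits, counting the anchor's as zero. As in [17], some gap in the list is at least $1/m$ times the largest credit. The first meeting across this gap lowers the sum of squared credits by at least half the squared gap. Under a connected schedule, the outstanding credit therefore falls below one in finite time, and from then on the anchor uses exactly $W$. Relation (4) holds throughout, so the limiting bounds in cases (b) and (c) are unchanged.

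## 5 Necessity of a distinguished agent

Fix an unbiased stationary linear method that respects the partition, and let $n=1$. A *word* is a finite sequence of meetings on the reference graph. Let $P_e>0$ be the probability of the ordered pair $e$ in reference gossip. A *relabeling* is a permutation of the agents that preserves types. It acts on the *state* $z$, the vector of all registers.

Let $\mathcal R$ be the span of the states that words can reach from zero when the gradient calls return arbitrary numbers. A meeting is linear in the state and the returned numbers jointly. Hence $\mathcal R$ is invariant under all meetings, whatever is returned, and under relabelings.

For the functions $f_i(x)=b_ix$, meeting $e$ acts as $z\mapsto T_ez+B_eb$. Put

$$\bar T=\sum_eP_eT_e,\qquad\bar B=\sum_eP_eB_e,\qquad A_ez=T_ez+B_e\mathbf 1 .$$

For a word $\mathsf w$, the compositions along $\mathsf w$ are $T_{\mathsf w}$ and $A_{\mathsf w}$. Let $\mathcal K$ be the set of states in $\mathcal R$ fixed by every $T_e$. Let $\mathcal Z$ consist of the states in $\mathcal K$ at which, for $b=0$, all estimates and all evaluation points in all meetings are zero. We work on the quotient $\mathcal M=\mathcal R/\mathcal Z$, where these maps and the estimates are well defined.

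**Lemma 3.** *There are $\omega\in\mathcal K/\mathcal Z$ and a linear functional $\pi$ on $\mathcal M$ such that $\pi\omega=1$ and $\bar T^k\to\omega\pi$. At $\omega$, all estimates and evaluation points equal $1$. Both $\omega$ and $\pi$ are invariant under relabelings.*

*Proof.* Suppose that an error-free run with slopes $b$ converges in mean. Then

$$\sum_eP_e\,\mathsf E\|T_ez_k+B_eb-z_k\|=\mathsf E\|z_{k+1}-z_k\|\to0, \tag{11}$$

so $\lim_k\mathsf E[z_k]$ is fixed by every meeting.

Let $b=0$. Each of the states that span $\mathcal R$ occurs with positive probability under suitable initial errors. By conditioning and linearity, the conclusions of (U1) hold for the error-free run from any $z\in\mathcal R$. Thus $\bar T^k$ converges on $\mathcal R$ to a projection onto $\mathcal K$.

A run from $z\in\mathcal K$ is constant, so by (U1) its estimates and evaluation points share one value. This value is a linear functional on $\mathcal K$ with kernel $\mathcal Z$. Hence $\mathcal K/\mathcal Z$ has dimension at most one. If it had dimension zero, then $\bar T^k\to0$ on $\mathcal M$, and the expected estimates for $b=\mathbf 1$ would be bounded. This contradicts (U2). So $\omega$ and $\pi$ exist and are unique. They are invariant because $\bar T$ commutes with relabelings. □

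By Lemma 3, $1$ is a simple eigenvalue of $\bar T$ on $\mathcal M$, and all other eigenvalues lie in the open unit disc. So for each $b$, the equations

$$\bar T\xi+\bar Bb=\xi+c\,\omega,\qquad\pi\xi=0 \tag{12}$$

have a unique solution $\xi(b)\in\mathcal M$, $c(b)\in\mathbb R$, and it is linear in $b$. In the long run, the expected state has the shape $\xi(b)$ and travels at speed $c(b)$.

**Lemma 4.** *We have $c(\mathbf 1)\ne0$. Moreover, if the word $\mathsf w$ does not involve agent $j$, then*

$$\pi A_{\mathsf w}\xi(\mathbf 1)=m\,\pi T_{\mathsf w}\xi(\mathbf 1_j). \tag{13}$$

*Proof.* If $c(\mathbf 1)=0$, the expected state for $b=\mathbf 1$ is $\xi(\mathbf 1)-\bar T^k\xi(\mathbf 1)$. This is bounded, contrary to (U2).

The slopes $b'=\mathbf 1-m\mathbf 1_j$ sum to zero. By (U1) and (11), the meetings with slopes $b'$ have a common fixed point $z$. Then $z-(\pi z)\omega$ is also a common fixed point, and it solves (12) with $c=0$, so it equals $\xi(b')$. A meeting without $j$ acts in the same way for the slopes $\mathbf 1$ and $b'$. Since $\xi(\mathbf 1)=\xi(b')+m\xi(\mathbf 1_j)$, we get $A_{\mathsf w}\xi(\mathbf 1)=\xi(b')+mT_{\mathsf w}\xi(\mathbf 1_j)$. Applying $\pi$ gives (13). □

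In method (2)–(3), the absence of any one agent stops the others from traveling far. The next lemma shows that this is impossible when every agent has a twin.

**Lemma 5.** *Suppose that no agent is distinguished, and let $j$ belong to a type of largest size. Then $\pi A_{\mathsf w}\xi(\mathbf 1)$ is unbounded over the words $\mathsf w$ that do not involve $j$.*

*Proof.* The idea is to imitate, without $j$, a network that contains the same fraction of every type. Suppose that $|\pi A_{\mathsf w}\xi(\mathbf 1)|\le K$ for all such words.

We work with actual states, and regard $\pi$ as a functional on $\mathcal R$. By uniqueness, $\xi(\mathbf 1)$ is invariant under relabelings. By averaging, it has an invariant representative $\xi\in\mathcal R$. The state

$$\zeta=\sum_eP_e(A_e\xi-\xi)$$

is invariant and represents $c(\mathbf 1)\omega$. So $\zeta\in\mathcal K$ and $\pi\zeta=c(\mathbf 1)$. Let $\xi_t$ and $\zeta_t$ be the blocks of these states at an agent of type $t$.

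Let $m_t\ge2$ be the size of type $t$, and let $M=\max_tm_t$. Choose one *reserve* agent in each type, with $j$ among them, and call the other agents *active*. For each ordered pair of types, spread its total probability under $P$ evenly over the pairs of active agents of those types. Call the resulting weights $\hat P_e$. The required pairs exist because $m_t\ge2$ and, if there is only one type, because $m\ge3$.

Since $\xi$ is constant on types, the total increment of a type depends only on the total weights of the pairs of types. Hence $\sum_e\hat P_e(A_e\xi-\xi)$ equals $\frac{m_t}{m_t-1}\zeta_t$ at each active agent of type $t$, and zero at the reserves.

For an active agent $i$ of type $t$, let $S_i$ exchange its registers with those of its reserve. Put

$$\rho_i=\frac{M/m_t-1}{m_t-1},\qquad \mathcal S=\sum_{i\text{ active}}\rho_i(S_i-I),\qquad\varphi_t=1-\frac{m_t}M .$$

The weight $\rho_i$ is zero in the type of $j$, so $j$ is never exchanged. For $\lambda>0$, consider the equation

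$$\lambda(\eta-\xi)=\sum_e\hat P_e(A_e\eta-\eta)+\lambda\mathcal S\eta. \tag{14}$$

Let $a=M/((M-1)\lambda)$. We claim that (14) is solved by the state $\eta$ that equals $\xi_t+a\zeta_t$ at the active agents and $\xi_t+a\varphi_t\zeta_t$ at the reserves.

Since $T_e\zeta=\zeta$, we have $A_e\eta-\eta=A_e\xi-\xi$ for every active pair $e$. Also, $\mathcal S\eta$ equals $a\varphi_t\zeta_t$ at a reserve, and $-a\varphi_t\zeta_t/(m_t-1)$ at an active agent. So (14) holds at the reserves. At the active agents it follows from

$$\lambda a\,(m_t-1+\varphi_t)=m_t, \tag{15}$$

which holds by the choice of $a$ and $\varphi_t$.

The matrix $\mathcal S$ is symmetric and negative semidefinite, so $I-\mathcal S$ is invertible. Hence the matrix $\lambda(I-\mathcal S)+\sum_e\hat P_e(I-T_e)$ of equation (14) is invertible for all but finitely many $\lambda$. Fix such a $\lambda$. This matrix preserves $\mathcal R$, and the constant terms of (14) lie in $\mathcal R$, so $\eta\in\mathcal R$. By (15), the average of $\eta$ over relabelings is $\xi+\zeta/\lambda$. Therefore

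$$\pi\eta=c(\mathbf 1)/\lambda. \tag{16}$$

On the other hand, (14) says that $\eta$ is the fixed point of the affine map

$$\Psi(z)=\frac{\lambda\xi+\sum_e\hat P_eA_ez+\lambda\sum_i\rho_iS_iz}{\lambda+1+\lambda\sum_i\rho_i},$$

whose linear part $\Lambda$ does not have the eigenvalue $1$. A relabeling that fixes $j$ turns meetings without $j$ into meetings without $j$. By induction, $\Psi^k(\xi)$ is a convex combination of such relabelings of states $A_{\mathsf w}\xi$, with $\mathsf w$ not involving $j$. Hence $|\pi\Psi^k(\xi)|\le K$.

The sequence $\pi\Psi^k(\xi)-\pi\eta=\pi\Lambda^k(\xi-\eta)$ is thus bounded. It satisfies the linear recurrence given by the characteristic polynomial of $\Lambda$, whose coefficients have a nonzero sum. Averaging this recurrence over $k$ shows that the running averages of the sequence tend to zero. Hence $|\pi\eta|\le K$. For small $\lambda$ this contradicts (16), because $c(\mathbf 1)\ne0$. □

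We now turn this unbounded motion into exponential instability.

**Proposition 3.** *Let $m\ge3$, and let an unbiased stationary linear method respect a partition with no distinguished agent. Let $j$ belong to a type of largest size, and let*

$$f_j(x)=\frac h2(x-1)^2,\qquad f_i=0\quad\text{for } i\ne j .$$

*For every sufficiently small $h>0$, there is an eventually periodic connected schedule under which the error-free run from zero satisfies $\limsup_k\|z_k\|^{1/k}>1$.*

*Proof.* Let $T_e(h)$ be the linear map of meeting $e$ when $f_j(x)=hx^2/2$ and the other functions vanish. It is polynomial in $h$, and it equals $T_e$ if $h=0$ or if $e$ does not involve $j$. It fixes each state in $\mathcal Z$, since all gradients are then evaluated at zero. So it acts on $\mathcal M$.

At $\omega$ all evaluation points equal $1$, which has two consequences. First, $T_e'(0)\omega=B_e\mathbf 1_j$. Second, $\omega$ is fixed by every meeting for the problem in the statement. In that problem, the state after a word $\mathsf u$ is therefore

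$$\omega-T_{\mathsf u}(h)\,\omega. \tag{17}$$

For small $h$, the matrix $\bar T(h)=\sum_eP_eT_e(h)$ has a simple real eigenvalue $\mu(h)$ near $1$. Its spectral projection is $\Pi(h)=\omega(h)\pi(h)$, where we normalize by $\pi\omega(h)=1$. These quantities are analytic in $h$. Differentiating $\bar T(h)\omega(h)=\mu(h)\omega(h)$ at zero gives equations (12) with $b=\mathbf 1_j$. Hence $\omega'(0)=\xi(\mathbf 1_j)$, and

$$\operatorname{tr}\big(T_{\mathsf w}\Pi'(0)\big)=\pi T_{\mathsf w}\xi(\mathbf 1_j)+\pi'(0)\omega .$$

Let $\mathcal Y$ be the linear space of operators $Y$ on $\mathcal M$ for which $\operatorname{tr}(T_{\mathsf w}Y)$ is bounded over the words $\mathsf w$ not involving $j$. Then $\Pi(0)\in\mathcal Y$, while $\Pi'(0)\notin\mathcal Y$ by Lemmas 4 and 5. Applying a functional that vanishes on $\mathcal Y$ but not at $\Pi'(0)$, we see that $\Pi(h)\notin\mathcal Y$ for all small $h>0$.

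Let $\mathsf a$ be a word that contains every pair of the reference graph. Fix $h>0$ so small that $\Pi(h)\notin\mathcal Y$ and that $\pi(h)\omega$ and $\pi(h)T_{\mathsf a}(h)\omega(h)$ are nonzero. This is possible because both numbers tend to $1$.

Then $\Pi(h)$ is a multiple of $\Pi(h)T_{\mathsf a}(h)\Pi(h)$. It is also a polynomial in $\bar T(h)$. So $\Pi(h)$ is a finite linear combination of maps $T_{\mathsf u}(h)$ whose words $\mathsf u$ contain $\mathsf a$.

Let $\mathcal U$ be the span of the vectors $T_{\mathsf u}(h)\omega$ over all words, including the empty one. It is invariant under all $T_e(h)$. It contains the range of $\Pi(h)$, because $\pi(h)\omega\ne0$. So the traces of $T_{\mathsf w}\Pi(h)$ on $\mathcal U$ and on $\mathcal M$ agree.

Consequently, for one of the finitely many words $\mathsf u$ above, the trace of $T_{\mathsf w}T_{\mathsf u}(h)$ on $\mathcal U$ is unbounded over the words $\mathsf w$ not involving $j$. Choose $\mathsf w$ so that this trace exceeds $\dim\mathcal U$ in absolute value. Then $T_{\mathsf w}T_{\mathsf u}(h)$ has spectral radius greater than $1$ on $\mathcal U$. Its powers grow exponentially on one of the spanning vectors, say $T_{\mathsf u_0}(h)\omega$.

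The schedule $\mathsf u_0,\mathsf u,\mathsf w,\mathsf u,\mathsf w,\dots$ is eventually periodic. It is connected because $\mathsf u$ contains $\mathsf a$. By (17), it has the required property. □

In this problem all agents have a common minimizer and the gradients are exact. By the continuity of the unstable spectral projection, the same schedule causes divergence if the zero functions are replaced by $h'(x-1)^2/2$ with $h'>0$ small enough. The method of [1] stays bounded on the problem when $\alpha_jh\le2$, because its updates are nonexpansive. It escapes Proposition 3 by being biased.

*Proof of Theorem 1.* Clearly (ii) implies (iii). Proposition 3, with $h\le L$, shows that (iii) implies (i).

Assume (i). Make a distinguished agent the anchor, and use (2)–(3) with $\alpha_i=1/(10L)$ and $\beta_i=1$. This stationary linear method respects the partition. By Proposition 1 in case (c) and relation (9), under every connected schedule $R_k\to0$ and all estimates tend to the minimizer. The registers $g_i=\nabla f_i(p_i)+w_ir_i$ and $s=\sum_iw_iu_i$ then converge as well.

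It remains to show that the method is unbiased. Reference gossip satisfies Assumption 3(a), and errors do not affect (4).

If $\sum_ib_i=0$, then $f=0$, and (5) gives $\frac9{20}R\le\Phi\le R$. Once the errors stop, (10) and Lemma 1 show that $\mathsf E[\Phi_k]$, $\mathsf E[R_k]$ and $\mathsf E[D_k]$ decay geometrically. Hence, in mean square, each $u_i$ converges, $g_i\to b_i$, $x_i-y\to0$ and $v_k-x_{I_k,k-1}\to0$. This is (U1).

If $b=\mathbf 1$, then $G_V=m$, so $R$ is bounded away from zero by (6). By (5) and (10), $m\,\mathsf E[y_k]\le\mathsf E[\Phi_k]\to-\infty$. Since $Wy=\sum_i(w_ix_i-g_i)$ and $g_i\in\{0,1\}$, property (U2) follows. □

## 6 Discussion

For smooth convex local functions, a stationary linear method with no distinguished agent must be biased, as in [1], or must restrict the schedule, as gradient tracking does. Extra memory and smaller stepsizes do not avoid this choice, but one distinguished agent does.

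The negative result is confined to this class. It does not cover nonlinear, adaptive or internally randomized rules, or methods that treat every agent as a separate type. It also does not apply when the local functions have a known positive curvature.

We do not claim optimal rates. The constant $\Gamma$ in case (c) is exponential in $m$, and stochastic errors are treated only in cases (a) and (b). The anchor can also be a bottleneck. On the complete graph with uniform gossip and equal stepsizes, taking $a=\mathbf 1$ gives $\tau\ge m^2/4$, whereas plain averaging contracts within order $m$ meetings. Whether every method with property (ii) must pay such a factor remains open.
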